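# Choosing Interval Widths for Congestion Control on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who receive the same travel-time estimates tend to switch routes together. Mareček, Shorten and Yu [Int. J. Control 89(10), 2016] proposed to broadcast an interval for each road, so that differences in risk aversion would do the work of randomisation. We ask how well this can work on a network of $n$ junctions, with a continuum of risk types. For the best choice of widths at most one, the sensitivity of traffic to the position of the intervals is, in the worst case, $n^{\Theta(1)}$ on planar networks, $n^{\Theta(\log n)}$ on acyclic networks, and $2^{\Theta(n)}$ in general. We then study intervals of fixed width placed around the cost of the mean past load. On complete networks, any such rule fixed in advance makes all drivers alternate between two routes for $2^{\Omega(n)}$ periods, for some affine costs. If widths and offsets are instead drawn at random once, then with probability $1-\varepsilon$ all but an $\varepsilon$-fraction of the drivers settle in quasi-polynomial time. This holds on every network, for any given smooth non-decreasing costs and any fixed population with a bounded density of types.

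## 1 Introduction

A central authority often informs many agents about the cost of shared resources. If it announces one number per resource, all agents prefer the same resource, and congestion moves back and forth. This is known as flapping. One remedy is to randomise the signal [15]. Mareček, Shorten and Yu [16] proposed a deterministic one: announce an interval, and let optimists and pessimists read it differently. Their stability argument, like the later one of Epperlein and Mareček [6], uses a constant $\kappa$ that bounds the change in traffic per unit change in the signal. Neither paper estimates this constant.

An example shows what it depends on. Suppose that two roads are announced as taking 10–20 and 13–17 minutes. Optimists take the first and pessimists the second, and a small shift of either interval moves few drivers. Now suppose that the announcements are 10–20 and 11–21. Everybody takes the first road, and a shift of two minutes moves everybody. Risk aversion separates drivers only when the *widths* of the alternatives differ. In particular, no finite $\kappa$ serves for all signals.

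On a network, intervals are announced per road segment, as in the simulations of [16], and widths add up along routes. A single list of widths must then distinguish exponentially many pairs of alternatives. We hence ask: **how small can the choice of widths make $\kappa$, and can risk aversion then replace randomisation?** For a continuum of types, we show that:

- the best $\kappa$ is, in the worst case, polynomial on planar networks, quasi-polynomial on acyclic networks, and exponential in general (Theorem 1);
- for fixed-width intervals around the cost of the mean load, and smooth non-decreasing costs, the same quantity determines how long flapping can last, up to a polynomial (Theorem 4);
- in that scheme, one random draw, independent of the costs and the population, reduces the time to quasi-polynomial on every network (Theorem 5).

The planar and acyclic estimates adapt known arguments. The main new ingredients are the exponential lower bound and an isolation argument that works at an equilibrium, where the costs themselves depend on the random draw.

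Section 2 sets out the model. Sections 3 and 4 analyse the sensitivity and the closed loop, and Section 5 gives examples. Related work and open questions follow in Sections 6 and 7. Appendix A proves the combinatorial result behind the exponential bound.

## 2 Model

We use the network model of [16], with infinitesimal agents and a continuum of types. With finitely many types, the response to a signal is a step function, and has no finite sensitivity.

### 2.1 Routes and their Costs

A network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs. It has no loops or parallel arcs, but opposite arcs are allowed. Paths are simple and directed. For $v\in\mathbb R^E$, we write $v(P)=\sum_{e\in P}v_e$. A *fork* is a pair of distinct paths with the same first node, the same last node, and no other node in common. We assume that $G$ has a fork.

The agents have total mass one. Each has a *trip*, i.e., an origin and a destination reachable from it, and picks a route for this trip in each period. The mass $x_e$ of agents on arc $e$ is its *load*, and each of them pays $c_e(x_e)$ there. We write $c(x)=(c_e(x_e))_{e\in E}$.

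### 2.2 Signalling Schemes

A signal is a pair $(u,w)$ with $u\in(0,\infty)^E$ and $w\in[0,\infty)^E$. It announces the interval $[u_e,u_e+w_e]$ for each arc $e$.

Fix $0<\sigma\le 1/4$. A *padding* is a pair $z\in[-\sigma,0]^E$, $w\in[0,2\sigma]^E$ with $z+w\ge0$. In *padded signalling*, the authority broadcasts $(u_t,w)$ in period $t\ge1$, where
$$u_t=c(\bar x_t)+z,\qquad \bar x_t=\frac{x_0+\dots+x_{t-1}}{t}.$$
Here $x_t$ is the vector of loads in period $t$, and $x_0$ comes from an arbitrary initial assignment of routes. Each interval contains the cost of the mean past load. For affine costs, this is the MEAN scheme of [16] with a margin on either side.

### 2.3 Agent Population and Policies

An agent of type $\theta\in[0,1]$ picks a route $P$ that minimises the *perceived cost* $(u+\theta w)(P)$, breaking ties uniformly. This is the policy $\pi^\omega$ of [16] with $\omega=1-\theta$. The resulting loads are denoted by $X(u,w)$, so that $x_t=X(u_t,w)$.

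**Assumption 1 ("Diverse Population").** The population does not change over time. Among the agents with any given trip, the type has a probability density bounded by $\rho$.

We say that the system *$\varepsilon$-settles by time $T$* if each agent, outside a set of mass at most $\varepsilon$, uses a single route in all periods $t\ge T$.

### 2.4 Gain and Separation

The *gain* of the widths $w$ is
$$\kappa(w)=\sup\frac{\|X(u,w)-X(u',w)\|_\infty}{\|u-u'\|_\infty},$$
where the supremum is over positive $u\neq u'$ and over all distributions of trips, with uniformly distributed types. Multiplying the widths by a constant divides the gain by that constant. We therefore define the best gain of the network as
$$\kappa(G)=\inf\{\kappa(w):w\in[0,1]^E\}.$$
We compare it with two combinatorial quantities:
$$s(w)=\min_{\text{forks }(P,Q)}|w(P)-w(Q)|,\qquad R(G)=\min\{\|w\|_\infty: w\ge0,\ s(w)\ge1\}.$$
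By scaling, $s(w)\le\|w\|_\infty/R(G)$ for every $w\ge 0$.

## 3 A Sensitivity Analysis

**Theorem 1 ("The Best Gain").** *Every network satisfies*
$$R(G)\le\kappa(G)\le 8n^2R(G)^2 .$$
*The largest values of these quantities over networks with $n$ nodes are:*

| networks | $R(G)$ | $\kappa(G)$ |
|---|---|---|
| planar | $\Theta(n)$ | $n^{\Theta(1)}$ |
| acyclic | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| all | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

*The last row is attained by the complete directed graph.*

The proof uses two propositions. Call an agent *$\delta$-undecided* if two distinct routes both have perceived cost within $\delta$ of her minimum. Let $U(u,w,\delta)$ be the mass of such agents. As a route has fewer than $n$ arcs,

$$\text{an agent not $\delta$-undecided at $u$ keeps her route at $u'$ if }\|u-u'\|_\infty\le \frac{\delta}{2n}. \tag{1}$$

**Proposition 2.** *Under Assumption 1, if $s=s(w)>0$, then almost every agent has a unique best route, and*
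$$U(u,w,\delta)\le 4\rho n\|w\|_\infty\,\delta/s^2 .$$
*Hence $X(\cdot,w)$ is Lipschitz in the maximum norm, with constant $8\rho n^2\|w\|_\infty/s^2$.*

*Proof.* Fix a trip. Suppose that $P$ is a best route for some type, and that $P'\ne P$ costs at most $\delta$ more. Let $a$ be the last node of their common initial segment, and $b$ the next node of $P'$ that lies on $P$. The segments $P_0\subseteq P$ and $Q_0\subseteq P'$ from $a$ to $b$ form a fork. Exchanging the segments in $P$ or in $P'$ gives a walk, and no walk is cheaper than $P$. Hence
$$0\le (u+\theta w)(Q_0)-(u+\theta w)(P_0)\le\delta. \tag{2}$$
With $\delta=0$, each fork satisfies (2) for at most one $\theta$. So only finitely many types have ties.

The least perceived cost is a concave, piecewise linear function of $\theta$, with slopes in $[0,n\|w\|_\infty]$. At a breakpoint, apply (2) to two best routes. Replacing $P_0$ by $Q_0$ in $P$ gives a cheapest walk, which is a path because costs are positive. Its width differs from $w(P)$ by at least $s$. The slope therefore drops by at least $s$ at each breakpoint, and there are at most $1+n\|w\|_\infty/s\le 2n\|w\|_\infty/s$ pieces.

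Let $P$ be best throughout a piece $I$, and let $\theta\in I$ be $\delta$-undecided. The affine function in (2) is non-negative on all of $I$, and its slope is at least $s$ in absolute value. So $\theta$ lies within $\delta/s$ of an end of $I$. Summing over pieces and trips bounds $U$, and (1) gives the Lipschitz constant. ∎

**Proposition 3 ("Balanced Forks").** *There is $c_0>0$ such that the following holds for all large $n$. If the arcs of the complete directed graph on $n$ nodes carry labels $v_e$ from an abelian group of order at most $e^{c_0n}$, then some fork $(P,Q)$ has $v(P)=v(Q)$.*

Proposition 3 is proved in Appendix A.

*Proof of Theorem 1.* We first compare $\kappa$ with $R$, and then estimate $R$ in each class.

**(Step 1: gain and separation.)** Some $w\in[0,1]^E$ has $s(w)\ge1/R(G)$, so Proposition 2 gives the upper bound.

Conversely, any $w\in[0,1]^E$ has a fork with $0\le w(P)-w(Q)=s\le1/R(G)$. Let all agents travel between its ends, and make $u$ very large outside it. For $\gamma>0$, choose $u(P)-u(Q)=-s-\gamma$. Then everybody takes $P$. Raising $u$ by $s+2\gamma$ on one arc of $P$ sends everybody to $Q$. Letting $\gamma\to0$ gives $\kappa(w)\ge R(G)$.

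**(Step 2: planar networks.)** We use the idea of weighting by enclosed area [3, 19]. Draw the underlying undirected graph in the plane, and mark a point in each of its $F\le 2n-5$ bounded faces. For an oriented cycle, let its *area* be the sum of its winding numbers about the marked points. Area is additive on the cycle space. For a simple cycle, it equals $\pm k$ for some $1\le k\le F$.

Put $g=0$ on a spanning forest. On any other arc, let $g$ be the area of its fundamental cycle, oriented along that arc. Then $|g|\le F$, and $g(P)-g(Q)=\pm k$ with $1\le k\le F$ for every fork. The widths $w_e=g_e+F+1$ are positive integers, and $w(P)-w(Q)$ is not divisible by $F+1$. Hence
$$R(G)\le 2F+1<4n. \tag{3}$$
For the lower bound, join two nodes by $n-2$ routes of two arcs each. Their widths must be at least 1 apart, so $R\ge(n-3)/2$.

**(Step 3: acyclic networks.)** Number the nodes $1,\dots,n$ in topological order, and give the arcs distinct numbers $\iota(e)\in\{1,\dots,m\}$. Let $\nu(k)$ be the exponent of 2 in $k$, and put
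$$w_{(i,j)}=\iota(i,j)\sum_{i\le k<j}(nm)^{\nu(k)}.$$
In a fork from $a$ to $b$, each $k$ with $a\le k<b$ is counted by exactly one arc of $P$ and by a different arc of $Q$. Exactly one such $k$ has the largest exponent $\nu$. It contributes at least $(nm)^\nu$ to $w(P)-w(Q)$ in absolute value, and the others together contribute less. So $s(w)\ge1$, and $R(G)\le(nm)^{1+\log_2n}$.

The lower bound is the argument of Gopalan et al. [9, Lemma 14], applied to layers. Take a source, a sink, and between them $L=2^h-1$ layers of $q=L^2$ nodes, with all arcs from each layer to the next. Routes are words in $[q]^L$. Call $\mathcal A\subseteq[q]^\ell$ *sparse* if, for any two distinct members, the set of coordinates where they differ is not an interval.

We claim that a sparse set has density at most $L^{-j}$ whenever $2^j-1\le\ell\le L$. This is trivial for $j=0$. For $j\ge1$, fix $x\in\mathcal A$. Every member agrees with $x$ somewhere. So for some $i$, restricting to the words with letter $x_i$ in place $i$ multiplies the density by at least $q/\ell\ge L$. Fix the letters on the shorter side of $i$ so that the density does not fall. What remains is a sparse set on at least $2^{j-1}-1$ coordinates, and the claim follows by induction.

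If $s(w)\ge1$, the routes with a given value of $\lfloor w(P)\rfloor$ form a sparse set. Hence $(L+1)R+1\ge L^h$. As $n=L^3+2$, this gives $R=n^{\Omega(\log n)}$. For other $n$, add isolated nodes.

**(Step 4: all networks.)** The two paths of a fork have different sets of inner nodes. So $w_{(i,j)}=2^j$ shows that $R(G)\le2^n$.

For the complete directed graph, take $w$ with $s(w)\ge1$ and $\|w\|_\infty=R$, and put $v_e=\lfloor nw_e\rfloor$. A fork with $v(P)=v(Q)$ would have $|w(P)-w(Q)|<1$, so there is none. All sums $v(P)$ lie in $[0,n^2R]$, so there is none modulo $\lfloor n^2R\rfloor+1$ either. Proposition 3 gives $n^2R+1>e^{c_0n}$. ∎

## 4 A Stability Analysis

We now close the loop, under a condition on the costs.

**Assumption 2 ("Regular Costs").** Each $c_e:[0,1]\to[1,\Lambda]$ is twice continuously differentiable, with $0\le c_e'\le\Lambda$ and $|c_e''|\le\Lambda$.

In suitable units, this covers the Bureau of Public Roads functions with integer exponents and positive free-flow times.

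**Theorem 4 ("Fixed Padding").** *Let $G$ be a network, and $R=R(G)$.*

*(a) There is a padding, depending only on $G$ and $\sigma$, with the following property. Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ and every initial assignment, the system $\varepsilon$-settles by time*
$$\big(8\Lambda\rho\, n^{5/2}R^2/(\sigma\varepsilon)\big)^4 .$$

*(b) For every padding, there are a single trip, affine costs satisfying Assumption 2 with $\Lambda=3n$, and an initial assignment, such that all agents alternate together between two routes in the periods $1\le t<R/(4\sigma)$. This holds for every distribution of types.*

On complete networks, a padding chosen without knowledge of the costs can thus flap for $2^{\Omega(n)}$ periods. One random draw removes this obstacle.

**Theorem 5 ("One Draw").** *Fix a network, a population and costs satisfying Assumptions 1 and 2, and let $\varepsilon\in(0,1)$. Draw $z\in[-\sigma,0]^E$ and $w\in[\sigma,2\sigma]^E$ uniformly and independently, once. With probability at least $1-\varepsilon$, the system $\varepsilon$-settles from every initial assignment by time*
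$$n^{O(\log n)}\big(\Lambda\rho/(\sigma\varepsilon)\big)^{O(1)},$$
*where the implied constants are absolute.*

Both theorems rest on the following proposition. It combines the potential of Beckmann et al. [1] with the standard analysis of the Frank–Wolfe method [8].

**Proposition 6.** *Under Assumptions 1 and 2, let $(z,w)$ be a padding with $s(w)>0$. The equation $u=z+c(X(u,w))$ has a unique positive solution $u^*$, and $x_t\to x^*=X(u^*,w)$. In the limit, almost every agent's route costs at most $3\sigma n$ more than her cheapest route. If $U(u^*,w,\delta)\le\varepsilon$, the system $\varepsilon$-settles by time $(4\Lambda n^{3/2}/\delta)^4$.*

*Proof.* Consider assignments in which agents of the same trip and type may split among routes. Let $x$ be the loads, and let $y_e$ be the integral of $\theta$ over the agents on $e$. The attainable pairs $(x,y)$ form a compact convex set. On it, define the convex function
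$$\Phi(x,y)=\sum_e\int_0^{x_e}c_e(\xi)\,d\xi+\langle z,x\rangle+\langle w,y\rangle .$$
Its gradient is $(z+c(x),w)$, and $\langle u,x\rangle+\langle w,y\rangle$ is the total perceived cost under $(u,w)$. So an assignment minimises $\Phi$ exactly when almost all agents take best routes under $(z+c(x),w)$.

Let $(x^*,y^*)$ be a minimiser, and put $u^*=z+c(x^*)$. Optimality and $0\le c_e'\le\Lambda$ give
$$\Phi(x,y)-\min\Phi\ \ge\ \sum_e\int_{x^*_e}^{x_e}\big(c_e(\xi)-c_e(x_e^*)\big)\,d\xi\ \ge\ \frac{\|c(x)-c(x^*)\|_2^2}{2\Lambda}. \tag{4}$$
All minimisers therefore give the same $u^*$, which proves existence and uniqueness. On each arc, the perceived cost minus the true cost lies in $[-\sigma,2\sigma]$. This gives the bound $3\sigma n$.

Let $h_t$ be the excess of $\Phi$ over its minimum at the average of the assignments in periods $0,\dots,t-1$. The assignment in period $t$ minimises the linearisation of $\Phi$ at that average. Also $\|x_t-\bar x_t\|_2^2\le2n$. Hence
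$$(t+1)h_{t+1}\le t\,h_t+\frac{\Lambda n}{t+1}.$$
As $h_1\le2\Lambda n$, we get $t\,h_t\le\Lambda n(2+\ln t)\le2\Lambda n\sqrt t$. By (4), $\|u_t-u^*\|_2\le2\Lambda\sqrt n\,t^{-1/4}$. Proposition 2 now gives $x_t\to x^*$, and (1) gives the settling time. ∎

*Proof of Theorem 4.* For (a), take $z=0$, and $w$ with $\|w\|_\infty=2\sigma$ and $s(w)=2\sigma/R$. By Proposition 2, $U(u^*,w,\delta)\le2\rho nR^2\delta/\sigma$. Apply Proposition 6 with $\delta=\sigma\varepsilon/(2\rho nR^2)$.

For (b), take a fork with $|w(P)-w(Q)|\le2\sigma/R$, and let all agents travel between its ends. Give its arcs the constant cost 1. Raise one of these constants, by less than $n$, so that constants and offsets $z_e$ have the same total on $P$ as on $Q$. Add the term $x_e$ to the cost of the first arc of each path. Give all other arcs the cost $3n$, so that nobody uses them.

Let $p_t$ be the mass on $P$ in period $t$. Start with $p_0=1/4$ and the rest on $Q$, and put $S_t=\sum_{j<t}(2p_j-1)$. In period $t$, type $\theta$ perceives the difference between $P$ and $Q$ as
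$$S_t/t+\theta\,\big(w(P)-w(Q)\big).$$
Let $t<R/(4\sigma)$. If $S_t=-1/2$, everybody takes $P$, and $S_{t+1}=1/2$. If $S_t=1/2$, everybody takes $Q$, and $S_{t+1}=-1/2$. Since $S_1=-1/2$, the claim follows. ∎

Theorem 5 does not follow from the usual isolation lemma [17], which perturbs a *fixed* cost vector. Here $u^*$ depends on $(z,w)$, and congestion pushes it towards ties between routes.

*Proof of Theorem 5.* Almost surely, distinct paths have distinct widths. We consider only such $w$, and omit it from the notation where convenient. We bound the expectation of $U(u^*,w,\delta)$ in three steps.

**(Step 1: diverted agents.)** Let $\mathbf 1_e$ be the unit vector of arc $e$. Let $J_e(u)$ be the mass of agents who use $e$ at $u$, but not at $u+2\delta\mathbf 1_e$. Suppose an agent has a unique best route $P$, and another route within $\delta$ of it. The second route misses some arc $e$ of $P$, and she is counted in $J_e$. Hence
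$$U(u,w,\delta)\le\sum_eJ_e(u). \tag{5}$$

We also need Gusfield's bound [10]: for each trip, the least perceived cost has at most
$$B=(2n)^{\lceil\log_2n\rceil}$$
linear pieces as a function of $\theta$. Indeed, the least cost over walks of at most $2k$ arcs is a minimum, over $n$ midpoints, of sums of two such concave functions for $k$ arcs. Doubling $k$ thus multiplies the number of pieces by at most $2n$.

**(Step 2: an auxiliary game.)** Fix $e$, and put $\lambda=\sigma/(8\Lambda m)$. In the auxiliary game, a fraction $\lambda$ of the agents of each trip and type pay a toll of $2\delta$ on $e$. The cost of each arc $a$ is $\hat c_a(\xi)=c_a(\xi)+\Lambda\lambda\xi$. The offsets range over $\hat Z=[-\sigma-2\Lambda\lambda,\,2\Lambda\lambda]^E$. The response is
$$\hat X(u)=(1-\lambda)X(u)+\lambda X(u+2\delta\mathbf 1_e).$$
Let $\hat\Phi$ be the potential $\Phi$ for the costs $\hat c$, plus the total toll paid. As in Proposition 6, minimising $\hat\Phi$ yields the unique positive solution $\hat u$ of $u=z+\hat c(\hat X(u))$.

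Fix $z$ and all widths except $w_e$, and let $\Psi(w_e)=\min\hat\Phi$. This is a concave function on $\mathbb R$, with slopes in $[0,1]$ because $0\le y_e\le 1$. For $h>0$, put
$$\Delta(w_e)=2\Psi(w_e)-\Psi(w_e+h)-\Psi(w_e-h)=\int_0^h\big(\Psi'(w_e-b)-\Psi'(w_e+h-b)\big)\,db .$$
For each $b$, the integral of the integrand over $w_e\in[\sigma,2\sigma]$ telescopes to at most $h$. Hence
$$\mathbb E_{w_e}\Delta\le h^2/\sigma. \tag{6}$$

We next bound $\Delta$ from below by modifying a minimiser of $\hat\Phi$. For each trip, the types split into at most $2B$ intervals, on each of which the untolled agents use one route $P$ and the tolled agents one route $Q$. Consider the intervals $I$ with $e\in P$ and $e\notin Q$. Let $p_I$ be the mass of agents in $I$, and $d_I$ the mass of their trip. Then $\sum_Ip_I=J_e(\hat u)$ and $\sum_Id_I\le2B$.

Cut each such $I$ at its median type $\theta_I$. In the lower half, move the tolled agents from $Q$ to $P$. In the upper half, move untolled agents, forming a fraction $\lambda$ of each type, from $P$ to $Q$. This exchange has three effects:

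- No load changes.
- The perceived cost of each moved agent, including any toll, rises by at most $2\delta$. As the loads are unchanged, $\hat\Phi$ rises by the total of these increases, which is at most $2\delta\lambda$.
- The quantity $y_e$ falls by $\lambda$ times the integral of $|\theta-\theta_I|$ over the agents in these intervals.

The mass in $I$ has density at most $\rho d_I$, so the integral over $I$ is at least $p_I^2/(4\rho d_I)$. By the Cauchy–Schwarz inequality, $y_e$ falls by at least $\lambda J_e(\hat u)^2/(8\rho B)$.

Use the modified assignment to bound $\Psi(w_e+h)$ from above, and the original one to bound $\Psi(w_e-h)$. This gives
$$\Delta(w_e)\ge \frac{h\lambda J_e(\hat u)^2}{8\rho B}-2\delta\lambda .$$
Combining this with (6) for $h=\sqrt{2\delta\lambda\sigma}$ yields $\mathbb E_{w_e}J_e(\hat u)^2\le64\rho B\sqrt{\Lambda m\delta}/\sigma$. Hence, for every $z\in\hat Z$,
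$$\mathbb E_w\,J_e(\hat u)\le8\,(\rho B/\sigma)^{1/2}(\Lambda m\delta)^{1/4}. \tag{7}$$

**(Step 3: back to the original game.)** Fix $w$, and let $Z=[-\sigma,0]^E$. We compare the distributions of $u^*$ and $\hat u$ by a change of variables. On the positive orthant, define
$$g(u)=u-c(X(u)),\qquad \hat g(u)=u-\hat c(\hat X(u)).$$
Both maps are Lipschitz by Proposition 2. The map $g$ is a bijection from $\mathcal U=g^{-1}(Z)$ onto $Z$, with inverse $u^*$. Since $\|\hat X-X\|_\infty\le\lambda$, we have $\|\hat g-g\|_\infty\le2\Lambda\lambda$. So $\hat g$ maps $\mathcal U$ injectively into $\hat Z$, with inverse $\hat u$.

The response $X$ is the gradient of a concave function of $u$, namely the total least perceived cost. So $M(u)=-DX(u)$ is symmetric and positive semidefinite almost everywhere. We have
$$Dg=I+CM(u),\qquad D\hat g=I+\hat C\big((1-\lambda)M(u)+\lambda M(u+2\delta\mathbf 1_e)\big),$$
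where $C=\operatorname{diag}c'(X(u))$ and $\hat C=\operatorname{diag}\hat c'(\hat X(u))$. The bound on $c''$ and the extra slope $\Lambda\lambda$ give $\hat C\succeq C\succeq0$.

For positive semidefinite matrices, the quantity
$$\det(I+CM)=\det(I+C^{1/2}MC^{1/2})=\det(I+M^{1/2}CM^{1/2})$$
is non-decreasing in both $C$ and $M$. Hence $\det D\hat g\ge(1-\lambda)^m\det Dg>0$. By the area formula for Lipschitz maps,
$$\int_ZJ_e(u^*)\,dz=\int_{\mathcal U}J_e\det Dg\,du\le(1-\lambda)^{-m}\int_{\hat Z}J_e(\hat u)\,dz .$$
Here $(1-\lambda)^{-m}\le32/31$, and the volumes of $\hat Z$ and $Z$ have ratio $(1+\frac1{2m})^m<1.65$. So the mean of $J_e(u^*)$ over $Z$ is at most twice the mean of $J_e(\hat u)$ over $\hat Z$. With (5) and (7),
$$\mathbb E\,U(u^*,w,\delta)\le16\,m\,(\rho B/\sigma)^{1/2}(\Lambda m\delta)^{1/4}.$$

For $\delta=\varepsilon^8\sigma^2/(2^{16}m^5\rho^2B^2\Lambda)$, the right-hand side equals $\varepsilon^2$. By Markov's inequality, $U(u^*,w,\delta)\le\varepsilon$ with probability at least $1-\varepsilon$. Proposition 6 completes the proof. ∎

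## 5 Examples

Both networks simulated in [16] are planar. The Diamond instance has a single fork, with two arcs on each side, so $R=1/2$. Sioux Falls has 24 junctions and 38 two-way streets, and hence 15 bounded faces. By (3), integer widths between 1 and 31 separate all of its forks. Neither instance could have revealed the exponential behaviour.

Large junctions are not needed for a large gain. In the complete directed graph on $q$ nodes, replace each node by a binary in-tree, followed by an arc, followed by a binary out-tree. Attach the original arcs to distinct leaves. The new network has $n=O(q^2)$ nodes, each on at most three arcs. Given widths on it, assign to each original arc the width of the corresponding path between the roots of two out-trees. Every original fork lifts to two paths that share only an initial and a final segment, and so yields a fork with the same difference of widths. Theorem 1 then gives $R=2^{\Omega(\sqrt n)}$.

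## 6 Related Work

In control, interval signals of fixed width, with fresh noise in every period, were studied for two routes in [15]. The deterministic $r$-extreme scheme, which announces the extreme costs of the last $r$ periods, and its use per arc are from [16]. Smoothed signals and Markovian populations are treated in [6]. We know of no earlier estimate of how the sensitivity depends on the network.

In transportation and game theory, a fixed-width signal acts like a toll on users with a continuously distributed value of time. The equilibrium in Proposition 6 is of the kind studied in bicriterion assignment [4, 14]. Tolls that enforce prescribed flows among heterogeneous users are characterised in [7]. That private differences in payoffs can purify mixed behaviour is due to Harsanyi [11]. Our results measure how well a single parameter of heterogeneity does so.

In complexity theory, weights that make shortest paths unique arise in derandomising the isolation lemma [17]. Step 2 of Theorem 1 is a variant of the planar constructions in [3, 19]. The dyadic scales in Step 3 resemble those of van Melkebeek and Prakriya [18]. A different question, the size of the weights needed to preserve a given system of shortest paths, is studied in [2, 20].

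In coding theory, Gopalan et al. [9] considered labellings of undirected graphs in which internally disjoint paths with common ends have different sums. Their bound on the order of the group is $n^{\Omega(\log n)}$. Kane, Lovett and Rao [12] used the representation theory of the symmetric group to prove the bound $2^{n/2-2}$ for labellings of $K_{n,n}$ in which no cycle has alternating sum zero. Their theorem implies Proposition 3, with a far better constant, when opposite arcs carry opposite labels. Widths of opposite arcs are unrelated, and we are not aware of an earlier exponential bound for arbitrary labels. Our proof uses instead the inductive non-vanishing criterion for polymer models [5, 13].

## 7 Conclusion and Future Work

Whether risk aversion can replace randomisation in padded signalling depends on the network. On planar networks, widths read off the map end flapping in polynomial time. On complete networks, every padding fixed in advance can flap for exponentially long, whereas one random draw gives quasi-polynomial time.

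Several questions remain. We do not know whether the bound in Theorem 5 can be made polynomial; the only super-polynomial factor in the proof is $B$. Theorem 1 applies to the widths of any single signal, but Theorem 4(b) does not cover schemes that adapt their widths, such as $r$-extreme signalling. Finally, padded intervals need not lie within the range of recently observed costs, and our population is constant. It would be useful to remove both restrictions.

## Appendix A. An Analysis of Balanced Forks

We show that a random fork of suitable length has equal sums with positive probability. Each Fourier coefficient of the difference of the sums turns out to be either exponentially small or positive. The constants are not optimised.

*Proof of Proposition 3.* Let $\Gamma$ be the group, and set $v(x,x)=0$. Put
$$\vartheta=10^{-4},\qquad\eta=\vartheta^3/6,\qquad\gamma=\eta^2/16,\qquad k=\lfloor\gamma n/16\rfloor,\qquad L=3k,\qquad N=2L .$$
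Then $N\le\vartheta^5n$. Choose distinct nodes $x_0,\dots,x_{N-1}$ uniformly at random, and consider the fork
$$P=x_0x_1\cdots x_L,\qquad Q=x_0x_{N-1}\cdots x_L .$$
For a character $\chi$ of $\Gamma$, let $Z_\chi=\mathbb E\,\chi(v(P)-v(Q))$. Exchanging $P$ and $Q$ shows that $Z_\chi$ is real. We have
$$\mathbb P\big(v(P)=v(Q)\big)=\frac1{|\Gamma|}\sum_\chi Z_\chi. \tag{8}$$
Write $A(x,y)=\chi(v(x,y))$. With $a,b,x,y$ independent uniform nodes, define
$$d_\chi=\mathbb E\,|A(a,x)A(x,b)-A(a,y)A(y,b)| .$$

**(Step 1: if $d_\chi>\eta$, then $|Z_\chi|\le(1-\gamma)^k$.)** Draw $k$ further nodes $y_1,\dots,y_k$, distinct from each other and from the $x_i$. Replace each $x_{3i-1}$, $1\le i\le k$, by $y_i$, independently with probability $1/2$. This does not change the distribution of the fork. Averaging over the replacements first gives
$$|Z_\chi|\le\mathbb E\prod_{i=1}^k\varphi(x_{3i-2},x_{3i-1},x_{3i},y_i),$$
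where
$$\varphi(a,x,b,y)=\tfrac12\,|A(a,x)A(x,b)+A(a,y)A(y,b)| .$$
Complex numbers of modulus one satisfy $\frac12|\xi+\xi'|\le1-\frac18|\xi-\xi'|^2$. So the mean of $\varphi$ over independent nodes is at most $1-\eta^2/8=1-2\gamma$.

The $k$ quadruples are disjoint. Given the earlier ones, each is distributed as four independent nodes conditioned on an event of probability at least $1-16k/n\ge1-\gamma$. The conditional mean of its factor is thus at most $(1-2\gamma)/(1-\gamma)\le1-\gamma$, which proves the claim.

**(Step 2: if $d_\chi\le\eta$, then $A$ nearly factorises.)** Fix values of $b$ and $y$ for which the mean over $a,x$ in the definition of $d_\chi$ is at most $\eta$. With $\alpha(a)=A(a,y)A(y,b)$ and $\beta(x)=\overline{A(x,b)}$, this reads
$$\mathbb E\,|A(a,x)-\alpha(a)\beta(x)|\le\eta .$$
Substituting this approximation for the four factors in $d_\chi$ gives $\mathbb E\,|\alpha(x)\beta(x)-\alpha(x')\beta(x')|\le5\eta$ for independent $x,x'$. So some constant $\mu$ of modulus one has $\mathbb E\,|\alpha(x)\beta(x)-\mu|\le5\eta$. We can therefore write
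$$A(x,x')=\mu\,\alpha(x)\overline{\alpha(x')}\,\big(1+D(x,x')\big),\qquad |D|\le2,\qquad\mathbb E|D|\le6\eta=\vartheta^3 .$$
The paths $P$ and $Q$ have the same ends and the same length, so the factors $\mu$ and $\alpha$ cancel:
$$\chi(v(P)-v(Q))=\prod_f(1+D_f).$$
Here $f$ runs over the $N$ edges of the cycle of positions $0,\dots,N-1$. The variable $D_f$ is the value of $D$ on the corresponding arc of $P$, or of $\overline D$ on the corresponding arc of $Q$.

**(Step 3: if $d_\chi\le\eta$, then $Z_\chi>0$.)** From now on, let the $x_i$ be independent and uniform. For $t\in[0,1]$, put
$$Y(t)=\mathbb E\Big[\mathbf 1\{\text{the }x_i\text{ are distinct}\}\prod_f(1+tD_f)\Big].$$
This function is continuous, and it is real by the symmetry between $P$ and $Q$. Also $Y(0)>0$ and $Y(1)=Y(0)Z_\chi$. It suffices to show that $Y(t)$ never vanishes.

The indicator equals the determinant of the matrix $(\mathbf 1\{x_i=x_j\})_{i,j}$. Expanding the determinant and the product gives
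$$Y(t)=\sum_{\tau,F}\operatorname{sgn}(\tau)\;\mathbb E\Big[\prod_i\mathbf 1\{x_i=x_{\tau(i)}\}\prod_{f\in F}tD_f\Big],$$
where $\tau$ is a permutation of the positions and $F$ is a set of edges of the cycle. Each term factorises over the components of the graph formed by $F$ and the pairs $\{i,\tau(i)\}$. Isolated positions contribute the factor 1.

For a set $S$ of at least two positions, let $\zeta(S)$ be the sum of the factors of all connected pairs $(\tau,F)$ on $S$. For a set $W$ of positions, let $\Xi(W)$ be the sum of $\prod\zeta(S)$ over all families of disjoint such subsets of $W$. Then $Y(t)=\Xi(\{0,\dots,N-1\})$.

*Size of one factor.* Consider a connected pair on $\ell$ positions, in which $\tau$ has $\ell-j$ cycles, counting fixed points. The equalities imposed by $\tau$ have probability $n^{-j}$. Connectivity gives $|F|\ge\ell-j-1$, and clearly $|F|\le\ell$. As $\tau$ moves at most $2j$ positions, at least $\ell-1-5j$ edges of $F$ have both ends fixed by $\tau$. At least a third of these edges are pairwise disjoint. Their variables $D_f$ are independent of each other and of the equalities. So the factor has modulus at most
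$$2^\ell\,n^{-j}\,\vartheta^{\max(\ell-1-5j,\,0)} .$$

*Number of factors.* At most $8^\ell N^j$ such pairs contain a given position. To see this, list the cycles of $\tau$ one at a time, starting from the given position. For each cycle, record its length, its remaining members in order, and which of the two edges at each member lie in $F$. Enter the next cycle at the smallest unlisted position joined by $F$ to a listed one. There are at most $2^\ell$ choices of lengths, $N^j$ choices of members, and $4^\ell$ choices of edges.

Since $N/n\le\vartheta^5$ and $0\le j<\ell$, every position $i$ satisfies
$$\sum_{S\ni i}2^{|S|-1}|\zeta(S)|\le\sum_{\ell\ge2}\ell\,2^{\ell-1}16^\ell\,\vartheta^{\ell-1}<\frac12. \tag{9}$$

*Non-vanishing.* We have $\Xi(\emptyset)=1$. We show by induction on $|W|$ that $|\Xi(W)|\ge\frac12|\Xi(W\setminus\{i\})|$ for all $i\in W$. Indeed,
$$\Xi(W)=\Xi(W\setminus\{i\})+\sum_{i\in S\subseteq W}\zeta(S)\,\Xi(W\setminus S),$$
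and the induction hypothesis gives $|\Xi(W\setminus S)|\le2^{|S|-1}|\Xi(W\setminus\{i\})|$. So (9) completes the induction, and $Y(t)\neq0$.

**(Step 4: conclusion.)** The trivial character has $Z_\chi=1$. By Steps 1 and 3, the sum in (8) is at least $1-|\Gamma|e^{-\gamma k}$. For $c_0=\gamma^2/32$ and large $n$, this is positive whenever $|\Gamma|\le e^{c_0n}$. ∎
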